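# OOD Robustness of Causal Transformers across Lengths: The Critical Training Length Is $\log^{2+o(1)}(1/\delta)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to lower-order factors, how long training prompts must be to control a causal softmax Transformer on prompts of every length. Consider two norm-bounded Transformers with analytic activations, of any fixed depth and any width. If they agree on prompts of length $\log^{2+o(1)}(1/\delta)$, then they agree to within $\delta$ on all prompts. The exponent $2$ is optimal for the class we study, the limit Transformers with local position biases. The previous bound for these models covered two layers, allowed Lipschitz activations, and was polynomial in $1/\delta$ and exponential in the inverse positional margin. Ours is polynomial in the inverse margin. The result extends to nonzero training error, to disjoint token supports, and to Chain-of-Thought generation. It fails in every Gevrey class of index $s>1$.

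## 1. Introduction

Language models are routinely queried outside the support of their training data. Wang, Chang and Wu (2025) proposed that the smoothness of a Transformer, measured on the Gevrey scale, should give a sub-exponential bound on its error under such out-of-distribution (OOD) shifts. Their inequality does not hold as stated (Sec. 3.1), but the question behind it remains. Does an accurate fit on one support force an accurate fit on a distant one, and at what rate?

A basic shift with disjoint supports is a change of length. Izzo, Nichani and Lee (2025) proved that two-layer limit Transformers which agree to within $\delta$ up to length $(C/\delta)^{\max\{3,1/\gamma\}}$ agree to within $O(\delta)$ at all lengths. Here $\gamma$ is the margin between position biases. Their proof imitates a long prompt by a short one, and they ask whether the dependence on the margin is an artifact.

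In this work we continue the error analytically from short prompts to long ones. The difficulty is the causal mask. A prompt of length $n$ has about $\log n$ scales, and deeper layers see the order of events across all of them. A prompt of polylogarithmic length has far fewer scales. We embed the forward pass in a differential equation and recover the missing scales by running it in complex time.

Earlier work and the sources of our tools are discussed in Appendix E. We make four contributions.

- **An upper bound at every depth.** Training length $\gamma^{-O(1)}\log^{2+\kappa}(1/\delta)$ suffices for every fixed $\kappa>0$. The constants do not depend on the width, the number of heads or the vocabulary (Theorem 3.1).
- **A matching lower bound.** Length of order $\gamma^{-1}\log^2(1/\delta)/\log\log(1/\delta)$ is necessary. The dependence on the training error is optimal in the same sense (Theorem 3.2).
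- **The smoothness threshold.** Polylogarithmic length does not suffice for any Gevrey index $s>1$ (Theorem 3.4).
- **Arbitrary test distributions.** Mean squared error (MSE) on short prompts with tokens in a small cube controls the MSE under every test distribution (Corollary 3.5).

## 2. Problem Formulation

### 2.1 Notation

- $\Sigma$ is the token set, an arbitrary nonempty subset of the closed unit ball of $\mathbb R^{d_0}$.
- $x=x_1\cdots x_n\in\Sigma^+$ is a prompt of length $|x|=n$.
- $F$ is the trained model and $G$ is the target.
- Norms are Euclidean or operator norms. The form $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors.

### 2.2 Analytic Limit Transformers

We use the infinite-precision attention of Izzo et al. (2025), which builds on Huang et al. (2025). The hidden vectors $y_i^\ell\in\mathbb R^d$ start from $y_i^0=f_{0,i}(x_i)$. For $0\le\ell<L$,

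$$
y_i^{\ell+1}=f_{\ell+1,i}\Bigg(y_i^\ell,\ \sum_h V_{\ell,h}\,
\frac{\sum_{j\le i} i^{\phi_{\ell,h}(i-j)}e^{\langle A_{\ell,h}y_i^\ell,\,y_j^\ell\rangle}\,y_j^\ell}
{\sum_{j\le i} i^{\phi_{\ell,h}(i-j)}e^{\langle A_{\ell,h}y_i^\ell,\,y_j^\ell\rangle}}\Bigg).
$$

The output is $F(x)=y_n^L$.

**Definition 2.1 (Model Class).** For $B\ge2$ and $\gamma\in(0,1]$, the class $\mathcal T=\mathcal T(L,B,\tau,\Delta,\gamma)$ consists of the models with the following properties.

1. *Norms.* $\|A_{\ell,h}\|\le B$ and $\sum_h\|V_{\ell,h}\|\le1$.
2. *Token-wise maps.* Each $f_{\ell,i}$ depends on $i$ only modulo $\Delta$. It sends real arguments, each of norm at most $1$, to the real unit ball. It extends holomorphically, with norm at most $B$, to complex arguments within distance $1/B$ of these.
3. *Local biases.* Each real function $\phi=\phi_{\ell,h}$ vanishes for $t>\tau$. With $\phi^*=\max\{1,\phi(0),\dots,\phi(\tau)\}$, each of $1,\phi(0),\dots,\phi(\tau)$ equals $\phi^*$ or is at most $\phi^*-\gamma$.

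After rescaling the hidden vectors, the token-wise maps cover residual connections, layer normalization with a positive stabilizer, periodic position embeddings, and tanh, GELU or SiLU networks. The resulting $B$ depends on the depth, the weight norms and the stabilizer, but not on the widths. A Transformer without position biases has $\phi\equiv0$ and $\gamma=1$.

### 2.3 Training and Testing

We say that $F$ and $G$ **$(N,\varepsilon)$-agree** if $\|F(x)-G(x)\|\le\varepsilon$ whenever $|x|\le N$. For $0\le\varepsilon<1$ we write

$$E=\min\{N,\ \log(1/\varepsilon)\}.$$

The **critical training length** $N^*(\delta)$ is the least $N$ such that, for every $\Sigma$, any $F,G\in\mathcal T$ that $(N,0)$-agree differ by at most $\delta$ on all of $\Sigma^+$.

## 3. Theoretical Analysis

### 3.1 Smoothness and Wasserstein Shift

Wang et al. (2025) bound the OOD error by $6A^2\exp(-Cd^{-1/(s+1)}\log(1/d))+3\varepsilon+3L_1^2d^2$. In their notation, $d$ is the Wasserstein-1 shift, $\varepsilon$ is the training MSE, and $L_1$ is the Lipschitz constant of the target.

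Take $F(x)=x$ and $G=0$, with training and test distributions concentrated at $0$ and at $d$. The OOD error is $d^2$, which exceeds the bound for small $d$. Smoothness therefore does not improve the dependence on the size of the shift. We show that it does control the dependence on the training error, for shifts of any size.

### 3.2 From Short Prompts to All Prompts

**Theorem 3.1 (Main Theorem).** *For every $\kappa\in(0,1]$ there are $C,c,p>0$, depending only on $L,B,\tau,\Delta,\kappa$, with the following property. If $F,G\in\mathcal T$ $(N,\varepsilon)$-agree, then every prompt $x$, of any length $n$, satisfies*

$$
\|F(x)-G(x)\|\le C\exp\Big(-c\,\gamma^{p}\max\Big\{\frac{E}{(1+\log n)^{1+\kappa}},\ E^{1/(2+\kappa)}\Big\}\Big).
$$

**Intuition.** The natural clock of causal attention is $t=\log i$. Training controls the error to accuracy $e^{-cE}$ on a short interval of this clock. Continuing to time $T$ through a region close to a half-plane divides the exponent by about $T$. Events more than $T$ in the past have influence at most $Ce^{-\gamma T/2}$. The two errors balance at $T\approx\sqrt E$.

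*Sketch of Proof.* Reading a block of tokens is a near-identity map of the attention memory. Up to an exponentially small error, this map is the flow of a vector field. Short flows along any complex combination of these fields are determined by training prompts.

A long prompt gives a time-dependent field $Y(t)$, and a constant prompt gives a field $Y_o$. We follow $Y_o$ for time $\sigma$ and then follow $\alpha Y(t)+\beta Y_o$. The error is small near $(\sigma,\alpha,\beta)=(0,0,0)$, and we need it at $(0,1,0)$.

Continuing directly in $\alpha$ would lose a power of $T$ that depends on the weights. We first increase $\sigma$, which brings the memory near an equilibrium. There the triangular structure of the layers makes the flow stable for $\beta$ in almost a half-plane. We increase $\beta$, exchange it for $\alpha$, and finally remove $\sigma$. Appendices A and B contain the full proof. ∎

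### 3.3 Optimality of the Exponent

**Theorem 3.2 (Lower Bound).** *Let $\Sigma=\{0,1\}$, $N\ge3$, $0\le\varepsilon\le1/e$ and $n\ge N^2$. There is $F\in\mathcal T(1,2,1,1,\gamma)$, with linear token-wise maps, that $(N,\varepsilon)$-agrees with $G=0$ and satisfies*

$$
|F(x)|\ \ge\ c\,\Big(\frac\gamma N\Big)^4\frac{n^{-\gamma}}{\log n}\,\exp\Big(-\frac{12E\log N}{\log n}\Big)
$$

*for some $x$ of length $n$. The constant $c>0$ is absolute.*

**Corollary 3.3 (Critical Training Length).** *Fix $\mathcal T$ with $\tau\ge1$, and fix $\kappa\in(0,1)$. For all sufficiently small $\delta$,*

$$
\frac{c}{\gamma}\cdot\frac{\log^2(1/\delta)}{\log\log(1/\delta)}\ \le\ N^*(\delta)\ \le\ \frac{C}{\gamma^{3p}}\,\log^{2+\kappa}(1/\delta).
$$

Theorem 3.2 also quantifies the cost of inexact training. For $\gamma=1$ and $E\ge\log N$, the choice $n=\lceil e^{2\sqrt{E\log N}}\rceil$ gives error at least $e^{-C\sqrt{E\log N}}$. So the square root in Theorem 3.1 is necessary at polylogarithmic training lengths. Moreover, a guarantee of the form $O(\varepsilon)$, as in Izzo et al. (2025), requires $N\ge\varepsilon^{-c}$.

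### 3.4 Analyticity Is the Threshold on the Gevrey Scale

Define the Gevrey-$s$ model class by replacing the holomorphic extension in Definition 2.1 with the bounds $\|D^kf_{\ell,i}\|\le B^{k+1}(k!)^s$ at real arguments.

**Theorem 3.4 (Failure for $s>1$).** *For each $s>1$ there are $B,C$ with the following property. For every $N\ge3$, some two-layer Gevrey-$s$ model on three tokens, with no positional information, vanishes on all prompts of length at most $N$ and has $\sup_x|F(x)|\ge\exp(-C(\log N)^C)$.*

In these classes the critical length is thus at least $\exp(c\log^{c}(1/\delta))$, which exceeds every power of $\log(1/\delta)$. The results of Secs. 3.3 and 3.4 are proved in Appendix C.

### 3.5 Disjoint Supports and Chain-of-Thought

**Corollary 3.5 (MSE under Arbitrary Shift).** *Let $F,G\in\mathcal T$. Let $P_1$ be a distribution on $\Sigma^N$ with $\mathbb E_{P_1}\|F(x_{1:k})-G(x_{1:k})\|^2\le\varepsilon$ for all $k\le N$. Suppose that for some $p_0>0$ one of the following holds for all $k\le N$.*

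1. *$\Sigma$ is finite, and $x_{1:k}$ takes each value in $\Sigma^k$ with probability at least $p_0^k$.*
2. *$\Sigma$ is the unit ball, and the law of $x_{1:k}$ is at least $p_0^k$ times the uniform law on $I^k$, for a fixed nondegenerate cube $I\subset\Sigma$.*

*Then every distribution $P_2$ on $\Sigma^+$ satisfies*

$$\mathbb E_{P_2}\|F(x)-G(x)\|^2\le C\exp\big(-c\,\gamma^pE^{1/(2+\kappa)}\big).$$

*The constants now also depend on $p_0$, and in the second case on $I$ and $d_0$.*

The bound does not involve the distance between $P_1$ and $P_2$. The test prompts may be arbitrarily long, and in the second case all their tokens may lie outside the training support.

**Corollary 3.6 (Chain-of-Thought).** *Let $\Sigma$ be finite, and generate tokens from $\operatorname{softmax}(BF(x))$ or from $\operatorname{softmax}(BG(x))$. Assume the hypotheses of Theorem 3.1 or Corollary 3.5. From any prompt, the two laws of the next $H$ tokens are within $CH\exp(-c\gamma^pE^{1/(2+\kappa)})$ in total variation.*

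Both corollaries are proved in Appendix D.

## 4. Limitations

**Realizability and Precision.** The target must lie in the model class, and we do not analyze optimization. A polylogarithmic training length requires training error $\exp(-\log^{2+o(1)}(1/\delta))$. By Theorem 3.2, this is unavoidable.

**Architecture.** The upper bound does not cover ReLU, hard attention, aperiodic rotary encodings, or logarithmic scaling of the content scores.

**Tightness.** We have not optimized the dependence on $L$ and $B$. The lower bound uses local biases, and neither their size nor the number of heads is bounded. For models without biases the upper bound holds, but we do not know whether the exponent $2$ is optimal.

## 5. Conclusion

For analytic causal limit Transformers, the critical training length is $\log^{2+o(1)}(1/\delta)$ at every fixed depth. A stretched-exponential OOD guarantee of the kind sought by Wang et al. therefore exists. It is a function of training length and training error, and it holds for shifts of any size.

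**Future Work.** Three quantities remain open: the exponent without position biases, the exact power of the margin, and the growth of the constants with depth.

## Appendix A. Analytic Regularity of the Attention Memory

In Appendices A and B, constants $C$ and $O(\cdot)$ depend only on $L,B,\tau,\Delta$. We take an integer $Q$ that is sufficiently large in terms of these parameters and $\kappa$. Constants $c'$ may also depend on $Q$ and $\kappa$. No constant depends on $\gamma$.

Fix a multiple $w$ of $\Delta$ with $w>L\tau$. For an integer $r\ge1$, chosen in Sec. B.1, put

$$\eta=1/Q,\qquad b=Qw,\qquad m=Qrb.$$

### A.1 A Single Layer

Let $\mathcal H$ be the Banach space of bounded holomorphic maps $\{q\in\mathbb C^d:\|q\|<2B\}\to\mathbb C^{1+d}$. Define $K(y)\in\mathcal H$ by

$$K(y)(q)=e^{\langle q,y\rangle}(1,y).$$

Let $\mathcal K$ be the convex hull of the $K(y)$ with $y$ in the real unit ball.

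At a position $i>\tau$, put $\widetilde M=i^{-1}\sum_{j<i-\tau}K(y_j)$. After division by $i^{\phi^*}$, the denominator and numerator of a head are the two components of

$$\Big[\,i^{1-\phi^*}\widetilde M+\sum_{t=0}^\tau i^{\phi(t)-\phi^*}K(y_{i-t})\Big](Ay_i).$$

In each head, at least one coefficient is identically $1$. The nonconstant coefficients have the form $e^{-\lambda\xi}$, with $\xi=\log i$ and $\lambda\ge\gamma$. Collect these, over all heads and layers, in a vector $\mathbf c(\xi)$ with the maximum norm. A layer is then a function of $(\widetilde M,y_i,\dots,y_{i-\tau},\mathbf c)$, which we call the *layer map*.

Call an argument *real* if $\widetilde M\in\mathcal K$, the $y$'s lie in the real unit ball, and $\mathbf c$ has entries in $[0,1]$. The real arguments form a convex set. On this set every denominator is at least $e^{-B}$, and every head output lies in the real unit ball. Definition 2.1 and Cauchy's estimates give two facts.

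- The layer map is holomorphic and $C$-Lipschitz within distance $1/C$ of the real arguments.
- It sends real arguments to the real unit ball.

The number of heads does not enter, because $\sum_h\|V_{\ell,h}\|\le1$.

On $\operatorname{Re}\xi\ge1$, the map $\mathbf c$ is $1$-Lipschitz and $\|\mathbf c(\xi)\|\le e^{-\gamma\operatorname{Re}\xi}$. Its distance from the real vector $\mathbf c(\operatorname{Re}\xi)$ is at most

$$\omega(\xi):=\min\big\{|\operatorname{Im}\xi|/\operatorname{Re}\xi,\ 2e^{-\gamma\operatorname{Re}\xi}\big\}.$$

### A.2 States and Block Maps

A *state* is a pair $z=(M,\xi)$ with $M=(M^0,\dots,M^{L-1})\in\mathcal H^L$ and $\xi\in\mathbb C$. Its *position* is $\nu=e^\xi$. A prefix of length $i$ has the state $M^\ell=i^{-1}\sum_{j\le i}K(y_j^\ell)$, $\xi=\log i$.

We run $F$ and $G$ together. Each $M^\ell$ has one copy for each model, $\mathcal K$ denotes the corresponding product, and products carry the maximum norm. Put $\operatorname{dist}(M)=\max_\ell\operatorname{dist}(M^\ell,\mathcal K)$.

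Let $\rho<1/2$ be the constant of Lemma A.1 below. A state is *admissible* if

$$\operatorname{dist}(M)<\rho,\qquad\omega(\xi)<\rho,\qquad|\nu|>m/2.$$

Near an admissible $z$ we describe states $(M',\xi')$ by the coordinates $(M',\nu'/\nu)$. Let $U(z)$ be the ball of radius $\rho$ about $z$ in these coordinates. Logarithms of nearby positions use the branch determined by $\xi$.

**Transport along a string.** Take a string of length at most $2b$, and attach a state at an index $i$ that is a positive multiple of $w$. Set $y_j^0=f_{0,j}(x_j)$. For $j>(\ell+1)\tau$, compute $y_j^{\ell+1}$ by the layer map, using the coefficients $\mathbf c(\log(\nu+j-i))$ and

$$\widetilde M_j^\ell=\frac{\nu M^\ell+\sum_{k=i+1}^{j-\tau-1}K(y_k^\ell)}{\nu+j-i}.$$

Sums are oriented: $\sum_{i+1}^{i'}=-\sum_{i'+1}^{i}$ when $i'<i$. The state transported to another positive multiple $i'$ of $w$ is defined by

$$\nu'=\nu+i'-i,\qquad \nu'M'^\ell=\nu M^\ell+\sum_{k=i+1}^{i'}K(y_k^\ell).\tag{1}$$

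Induction on $\ell$ gives three properties.

- The transported state produces the same vectors $y_j^\ell$. Hence transports compose and are invertible.
- The vector $y_j^\ell$ uses only tokens with indices between $\min(j,i+1)-\ell\tau$ and $\max(j,i)$.
- Suppose the state is that of an actual prefix, of length divisible by $w$, ending in the first $i$ tokens of the string. Then the $y_j^\ell$ are the actual hidden vectors.

For $u\in\Sigma^w$ and a string $v$ of length divisible by $w$, let $\Phi_{u,v}$ be transport along $uv$ from index $w$ to the end. Fix a constant string $o\in\Sigma^w$. Define

$$\Lambda_v=\Phi_{o,vo},\qquad\text{and, for }|v|=b,\qquad \Gamma_{u,v}=\Lambda_{uv}\circ\Lambda_u^{-1}=\Phi_{u,vo}\circ\Phi_{u,o}^{-1}.$$

The map $\Lambda_v$ appends $vo$ to a prefix ending in $o$. These maps can therefore be composed in any order, despite the local biases. The *block map* $\Gamma_{u,v}$ sends the state of a prefix $\cdots uo$ to that of $\cdots uvo$. Write $\Gamma_o$ for the block map in which $u$ and $v$ consist of the token of $o$.

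Fix a real unit vector $\mathbf e$. For a nonempty string $v$, attach a state $z$ at index $w$ of $ov$. Let $\Psi_v(z)$ be the $\mathbf e$-component of the difference between the two models' outputs at the last index.

**Lemma A.1 (Block Maps).** *There is $\rho\in(0,1/2)$, depending only on $L,B,\tau,\Delta$, such that the following hold on $U(z)$ for all large $Q$ and all admissible $z$.*

1. *The maps $\Lambda_v^{\pm1}$ are holomorphic and move points by at most $Cb/|\nu|$. The functions $\Psi_v$ are holomorphic and bounded by $C$.*
2. *A block map $\Gamma$ adds $b$ to the position and sends $M$ to*
$$M+\frac b\nu\Big(-M+W_\Gamma(M,\mathbf c(\xi))+O(b/|\nu|)\Big).$$
*Here $W_\Gamma$ is $C$-Lipschitz, and $W^\ell_\Gamma$ depends only on $M^0,\dots,M^{\ell-1}$ and $\mathbf c$. At real arguments, $\operatorname{dist}(W_\Gamma)\le C\eta$ and $\operatorname{dist}(W_{\Gamma_o})=0$.*
3. *$\Psi_v\circ\Lambda_u^{-1}$ is within $Cb/|\nu|$ of a $C$-Lipschitz function of $(M,\mathbf c(\xi))$.*

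*Proof.* Define *frozen* hidden vectors by using $M^\ell$ in place of every $\widetilde M_j^\ell$, and one vector $\mathbf c$ at all indices. By Sec. A.1 and induction on $\ell$, they are holomorphic and $C$-Lipschitz on a convex $1/C$-neighborhood of the real pairs $(M,\mathbf c)$. At real pairs they lie in the real unit ball. These constants do not depend on $b$.

Take $\mathbf c=\mathbf c(\xi)$. Freezing changes each $\widetilde M_j^\ell$ and each coefficient by $O(b/|\nu|)=O(\eta)$. Choose $\rho$ small and then $Q$ large. A second induction shows that the unfrozen vectors are holomorphic and within $Cb/|\nu|$ of the frozen ones. With (1), this proves parts 1 and 3.

The map $\Phi_{u,vo}\circ\Phi_{u,o}^{-1}$ subtracts $w$ terms $K(y_k^\ell)$ from $\nu M^\ell$ and then adds $b+w$ such terms. Let $W_\Gamma^\ell$ be $1/b$ times this signed sum, computed with frozen vectors. This gives the displayed expansion and the triangular dependence.

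At real arguments, $W_\Gamma^\ell\in(1+\eta)\mathcal K-\eta\mathcal K$. For $\Gamma_o$ the frozen vectors are $\Delta$-periodic, so the subtracted terms cancel $w$ of the added terms. Thus $W_{\Gamma_o}^\ell\in\mathcal K$. ∎

### A.3 From Block Maps to Flows

Write $\Gamma^*f=f\circ\Gamma$. In the coordinates $(M,\nu)$, define the interpolating vector field

$$X_\Gamma=\sum_{k=1}^r\frac{(-1)^{k-1}}k(\Gamma^*-I)^k\,\mathrm{id}.$$

This field, and the deformation argument for part 1 below, are due to Gelfreich and Vieiro (2024). We give the proof because we need it in a Banach space and reuse it in part 2.

**Lemma A.2 (Short Prompts Control Short Flows).**

1. *For admissible $z$, the field $X_\Gamma$ is holomorphic on the ball of radius $\rho/2$ about $z$, and there $\|X_\Gamma-(\Gamma-\mathrm{id})\|\le Crb^2/|\nu|^2$. Its time-one flow from $z$ ends within $(Crb/|\nu|)^{r+1}$ of $\Gamma z$.*
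2. *Suppose $F$ and $G$ $(2m,\varepsilon)$-agree. Let $z_0$ be the state of a prefix of length $m$ that ends in $o$. Let $\bar z$ be the endpoint of a trajectory from $z_0$ of*
$$\dot z=\sum_\Gamma\theta_\Gamma(t)X_\Gamma(z),\qquad\sum_\Gamma\int|\theta_\Gamma|\le r,$$
*with finitely many piecewise continuous complex functions $\theta_\Gamma$. Then, for $|u|=w$ and $|v|\le b+w$,*
$$|\Psi_v(\Lambda_u^{-1}\bar z)|\le C(20^r\varepsilon+e^{-r}).$$

*Proof.* **Deformation.** Put $\mu_0=|\nu|/(C_1rb)$, where $C_1$ is a large constant independent of $Q$. For large $Q$ we have $\mu_0\ge Q/(2C_1)\ge240$.

For $|\mu|\le\mu_0$, replace every $\Lambda_v$ by $\mathrm{id}+\mu(\Lambda_v-\mathrm{id})$. This map moves points by at most $C|\mu|b/|\nu|\le C/(C_1r)$. By Cauchy's estimates and the contraction principle, it has an inverse on a slightly smaller ball. The inverse is holomorphic in the point and in $\mu$, and has the same displacement bound.

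Define $\Gamma$ and $X_\Gamma$ from the deformed maps, and leave $\Psi_v$ unchanged. At $\mu=1$ we recover the original objects. If $C_1$ is large, any composition of $O(r)$ deformed maps moves points by less than $\rho/10$. So all compositions below are defined.

Each application of $\Gamma^*-I$ raises the order of vanishing at $\mu=0$ by at least one. Also $\|(\Gamma^*-I)^k\mathrm{id}\|\le2^{k-1}C|\mu|b/|\nu|$ for $k\le r$. The Schwarz lemma improves this to

$$\|(\Gamma^*-I)^k\mathrm{id}\|\le C\,\frac{|\mu|b}{|\nu|}\Big(\frac{2|\mu|}{\mu_0}\Big)^{k-1}.$$

Summing over $k\ge2$ at $\mu=1$ gives the first bound of part 1. For $|\mu|\le\mu_0/4$ we also get $\|X_\Gamma\|\le C/(C_1r)$. Hence the flows in both parts exist and are holomorphic in $\mu$ on this disc.

**Formal expansion.** Write $\equiv$ for equality modulo $\mu^{r+1}$. The operator $(\Gamma^*)^t=\sum_k\binom tk(\Gamma^*-I)^k$ is a polynomial in $t$ modulo $\mu^{r+1}$. For holomorphic $f$, the identity

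$$(\Gamma^*)^tf\equiv f\circ\big((\Gamma^*)^t\mathrm{id}\big)$$

holds for integers $t\ge0$. Both sides are polynomials in $t$, so it holds for all $t$. Differentiating at $t=0$ gives $(\log\Gamma^*)f\equiv Df\cdot X_\Gamma$.

Iterating the fundamental theorem of calculus along a trajectory now gives the Chen–Fliess expansion

$$f(\bar z)\equiv\sum_{k\ge0}\int_{t_1<\dots<t_k}\big(\mathcal L(t_1)\cdots\mathcal L(t_k)f\big)(z_0)\,dt,\qquad\mathcal L(t)=\sum_\Gamma\theta_\Gamma(t)\log\Gamma^*.\tag{2}$$

It is valid for any admissible starting point.

For the time-one flow of a single field, the operator on the right is $\Gamma^*$. So the difference between the endpoint and $\Gamma z$ vanishes to order $r+1$ in $\mu$. It is bounded by $1$ for $|\mu|\le\mu_0/4$. At $\mu=1$ it is therefore at most $(4/\mu_0)^{r+1}$. This proves part 1.

**Reduction to training prompts.** Regard the operators $D_v=\Lambda_v^*-I$ as noncommuting variables. Give formal series in these variables the weighted $\ell^1$ norm in which a monomial of degree $k$ has norm $5^{-k}$. This norm is submultiplicative.

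The series $(I+D_u)^{-1}$ has norm $5/4$. Hence

$$\Gamma_{u,v}^*-I=(I+D_u)^{-1}(D_{uv}-D_u)$$

has norm at most $1/2$, and $\log\Gamma^*$ has norm at most $\log2$.

Apply (2) to $f=(I+D_u)^{-1}\Psi_v$. The resulting series acting on $\Psi_v$ has norm at most $\frac54 2^r$. Discard monomials of degree above $r$ and expand each $D$ as $\Lambda^*-I$. We obtain

$$\Psi_v(\Lambda_u^{-1}\bar z)\equiv\sum_{k\le r}\ \sum_{v_1,\dots,v_k}\alpha_{v_1\dots v_k}\,\Psi_v(\Lambda_{v_k}\cdots\Lambda_{v_1}z_0),\qquad\sum|\alpha_{v_1\dots v_k}|\le2\cdot20^r,$$

with coefficients independent of $\mu$.

The two sides differ by at most $C\,20^r$ for $|\mu|\le60$. By the Schwarz lemma, they differ by at most $C\,3^{-r}$ at $\mu=1$. At $\mu=1$, each value of $\Psi_v$ on the right is a component of $F-G$ on an actual prompt of length at most $m+4rb\le2m$. Its modulus is at most $\varepsilon$. This proves part 2. ∎

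Finally, put $Y_\Gamma=(\nu/b)X_\Gamma$ and $Y_o=Y_{\Gamma_o}$. The $\nu$-component of $X_\Gamma$ is exactly $b$. At admissible states, the equation $\dot z=Y_\Gamma(z)$ therefore reads

$$\dot\xi=1,\qquad\dot M=-M+W_\Gamma(M,\mathbf c(\xi))+O(rb/|\nu|),\qquad\text{where }rb/|\nu|\le2\eta.\tag{3}$$

The field $Y_\Gamma$ is bounded by $C$ on a ball of radius $\rho/2$ about each admissible state. Its derivative at admissible states is thus bounded by $C$.

## Appendix B. Generalization Bound under Length Shift

### B.1 A Three-Parameter Family

Take $r=\lfloor E/(2Qb)\rfloor$. Then $2m\le N$ and $20^r\varepsilon\le e^{-r}$. Since $\|F-G\|\le2$, we may assume that $r$ exceeds any fixed constant. We may also assume $n>2m$, because otherwise the error is at most $e^{-E}$.

Write $x=x'v_1\cdots v_Jv_*$, where $|x'|=m-w$, $|v_k|=b$ and $1\le|v_*|\le b$. Let $u_k$ be the last $w$ tokens of $x'v_1\cdots v_k$. Let $z_k$ be the state of $x'v_1\cdots v_ko$, whose position is $\nu_k=m+kb$. With $\Gamma_k=\Gamma_{u_{k-1},v_k}$ and $\Psi=\Psi_{u_Jv_*}\circ\Lambda_{u_J}^{-1}$, we have

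$$z_k=\Gamma_kz_{k-1},\qquad\langle\mathbf e,F(x)-G(x)\rangle=\Psi(z_J).$$

Put

$$T=\min\{1+\log n,\ r^{1/(2+\kappa)}\}\ge2.$$

Let $k_0$ be the least index for which $T'=\log(\nu_J/\nu_{k_0})$ is at most $T$. If $k_0>0$, then $T'\ge T-1$ and $T=r^{1/(2+\kappa)}$. On $[0,T']$ define

$$Y(t)=Y_{\Gamma_k}\quad\text{for}\quad\log(\nu_{k-1}/\nu_{k_0})\le t<\log(\nu_k/\nu_{k_0}).$$

Starting from $z_0$, follow $\sigma Y_o$ for unit time (the *first leg*). Then follow $\alpha Y(t)+\beta Y_o$ for $0\le t\le T'$ (the *second leg*). Let $g(\sigma,\alpha,\beta)$ be the value of $\Psi$ at the endpoint.

Let $\mathcal D\subset\mathbb C^3$ be the open set of parameters for which the whole trajectory is admissible. On $\mathcal D$, the function $g$ is holomorphic and bounded by $C$.

### B.2 Stability in Complex Time

Set

$$a=\frac\eta{10},\qquad\mathcal S=\{\sigma:|\arg(\sigma+a)|<\eta\},\qquad\vartheta=\frac\pi{2+\kappa},\qquad S=\frac{(L+1)\log Q}\gamma.$$

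**Lemma B.1 (Domain of Holomorphy).** *For large $Q$, the set $\mathcal D$ contains every $(\sigma,\alpha,\beta)$ that satisfies one of the following.*

1. *$\sigma\in\mathcal S$ and $T(|\alpha|+|\beta|)\le\eta$.*
2. *$\sigma\in\mathcal S$, $\alpha+\beta=1$ and $\operatorname{dist}(\alpha,[0,1])<\eta$.*
3. *$\sigma\ge S$ is real, $|\arg\beta|<\vartheta$ and $|\alpha|<\eta|\beta|$.*

*Proof.* We show that, as long as the trajectory is admissible, $\operatorname{dist}(M)\le\rho/2$, $\omega(\xi)\le\rho/2$ and $|\nu|\ge3m/4$. It therefore never leaves the admissible set.

**A convexity estimate.** Suppose that

$$\dot M=\lambda\big(-M+\overline W+O(\eta)\big),\qquad\lambda>0,\tag{4}$$

where $\overline W$ is a convex combination of terms $W_\Gamma(M,\mathbf c(\xi))$. Suppose also that $\omega(\xi)=O(\eta)$ throughout and that $\operatorname{dist}(M)=O(\eta)$ initially.

By variation of constants, $M^\ell(t)$ is an average of $M^\ell(0)$ and earlier values of $\overline W^\ell+O(\eta)$. By Lemma A.1, each of those values is within $C(\eta+\max_{j<\ell}\operatorname{dist}(M^j,\mathcal K))$ of the convex set $\mathcal K$. Induction on $\ell$ gives $\operatorname{dist}(M)=O(\eta)$, uniformly in time.

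**The first leg.** For $\sigma\in\mathcal S$ and $0\le t\le1$ we have $\xi=\log m+\sigma t$ with $\sigma t\in\mathcal S$. Hence $|\operatorname{Im}\xi|\le2\eta\operatorname{Re}\xi$ and $|\nu|\ge me^{-a}$. If $\operatorname{Re}\sigma\ge a$, then $|\operatorname{Im}\sigma|\le4\eta\operatorname{Re}\sigma$, so (4) holds with $\lambda=\operatorname{Re}\sigma$. Otherwise $|\sigma|\le2a$, and the state moves by $O(\eta)$. In both cases $\operatorname{dist}(M)=O(\eta)$.

**Cases 1 and 2.** In case 1, the second leg moves the state by $O(\eta)$. In case 2, we have $\dot\xi=1$, so $|\operatorname{Im}\xi|/\operatorname{Re}\xi$ does not increase, and (4) holds with $\lambda=1$.

**Case 3.** By triangularity, the equations $M_*^\ell=W^\ell_{\Gamma_o}(M_*,0)$ determine points $M_*^\ell\in\mathcal K$ recursively. Put $\delta_\ell=\|M^\ell-M_*^\ell\|$. Then

$$\|W^\ell_{\Gamma_o}(M,\mathbf c(\xi))-M_*^\ell\|\le C\Big(\max_{j<\ell}\delta_j+e^{-\gamma\operatorname{Re}\xi}\Big).$$

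View the first leg as the flow of $Y_o$ for time $\sigma$, and put $t_0=\gamma^{-1}\log Q$. After time $t_0$ we have $e^{-\gamma\operatorname{Re}\xi}\le\eta$. Since also $e^{-t_0}\le\eta$, equation (3) and induction give $\delta_\ell\le C\eta$ from time $(\ell+2)t_0$ onward. All $\delta_\ell$ are therefore $O(\eta)$ when the second leg starts.

Take $\eta<\cos\vartheta$. Then $\operatorname{Re}(\alpha+\beta)>0$, so on the second leg $e^{-\gamma\operatorname{Re}\xi}\le\eta$ and $\omega(\xi)\le2\eta$. The equation there is $\dot M=\beta(-M+W_{\Gamma_o}+O(\eta))$.

Since $\int_0^\infty|\beta e^{-\beta t}|\,dt\le1/\cos\vartheta$, variation of constants gives

$$\sup_t\delta_\ell\le\frac C{\cos\vartheta}\Big(\eta+\max_{j<\ell}\sup_t\delta_j\Big).$$

Hence every $\delta_\ell$ is at most $C\eta/\cos^L\vartheta$, which is below $\rho/2$ for large $Q$. ∎

### B.3 Comparison with the Forward Pass

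**Lemma B.2 (Tracking).** $\ |\Psi(z_J)-g(0,1,0)|\le Ce^{CT-r}+Ce^{-\gamma T/2}\,\mathbf 1_{\{k_0>0\}}$.

*Proof.* Let $z(t)$ follow $Y(t)$ from $z_{k_0}$. It is admissible by the convexity estimate. On the $k$-th time interval, $\int(\nu/b)\,dt=1$. So the flow over this interval, from any admissible state with $\xi=\log\nu_{k-1}$, is the time-one flow of $X_{\Gamma_k}$.

For fixed real $\xi$, the admissible $M$ form a convex set, on which $Y(t)$ is $C$-Lipschitz. Lemma A.2(1) and Grönwall's inequality give

$$\|z(T')-z_J\|\le e^{CT}\sum_{k\ge0}\Big(\frac{Cr}{Qr+k}\Big)^{r+1}\le e^{CT}(1+Q)\Big(\frac CQ\Big)^{r+1}\le Ce^{CT-r}.$$

Since $\Psi$ is $C$-Lipschitz in $M$, this proves the lemma when $k_0=0$.

If $k_0>0$, compare $z(t)$ with the trajectory of $Y(t)$ from $z_0$. Both have position at least $me^t$ at time $t$. Along both, $\|\mathbf c(\xi)\|\le e^{-\gamma t}$ and the remainder in (3) is $O(e^{-t})$. The distances $\delta_\ell$ between their components $M^\ell$ thus satisfy

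$$\delta_\ell(t)\le Ce^{-t}+C\int_0^te^{-(t-t')}\Big(\max_{j<\ell}\delta_j(t')+e^{-\gamma t'}\Big)dt'.$$

As $\gamma\le1$, induction gives $\delta_\ell(t)\le Ce^{-\gamma t/2}$. Lemma A.1(3) and $T'\ge T-1$ finish the proof. ∎

### B.4 Propagation of Smallness

We use Hadamard's three-circles theorem and the following form of the two-constants theorem (Ransford, 1995, Sec. 4.3). Let a planar domain contain a nondegenerate closed segment $I$ and a compact set $Z$. There is $c>0$ such that every holomorphic $f$ with $|f|\le1$ on the domain and $|f|\le e^{-R}$ on $I$ satisfies $|f|\le e^{-cR}$ on $Z$.

**Lemma B.3 (Sector Bound).** *Let $0<\theta<\pi/2$ and $t>0$. Let $f$ be holomorphic with $|f|\le1$ on $\{|\arg\zeta|<\theta\}$, and suppose $|f|\le e^{-R}$ on $[t,2t]$. Then, for real $\zeta>0$,*

$$|f(\zeta)|\le\exp\big(-c_\theta R\,\min\{\zeta/t,\ t/\zeta\}^{\pi/(2\theta)}\big).$$

*Proof.* Map the sector to the unit disc by $\chi=\frac{(\zeta/t)^k-1}{(\zeta/t)^k+1}$, where $k=\pi/(2\theta)$. The two-constants theorem gives $|f|\le e^{-cR}$ for $|\chi|\le1/2$. The three-circles theorem then gives $|f|\le e^{-cR(1-|\chi|)}$ on the whole disc. For $\zeta>0$ we have $1-|\chi|\ge\min\{\zeta/t,t/\zeta\}^k$. ∎

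**Proof of Theorem 3.1.** Divide $g$ by a large constant $C$, so that $|g|\le1$ on $\mathcal D$. Say that $g$ *has exponent $R$* on a set if $|g|\le e^{-R}$ there.

*Step 0: training data.* Let $|\sigma|\le a$, $|\alpha|\le a/T$ and $|\beta|\le3a/T$. Along the trajectory, $\nu$ is an explicit function of time with $|\nu|\le2m$. The trajectory is thus of the form in Lemma A.2(2), with

$$\sum_\Gamma\int|\theta_\Gamma|\le(2m/b)\cdot5a=r.$$

So $g$ has exponent $r$ on this polydisc.

*Step 1: increase $\sigma$.* Fix such $\alpha,\beta$. By case 1 of Lemma B.1, we may apply Lemma B.3 to $\zeta=\sigma+a$, with $\theta=\eta$ and $t=a$. For $\sigma+a\in[2S,4S]$ we get exponent

$$R_1=c'\gamma^{\pi Q/2}\,r.$$

Keep $\sigma$ in this interval until Step 5.

*Step 2: increase $\beta$.* Fix a complex $\alpha$ with $|\alpha|\le\eta a/(2T)$, and put $\beta=a/T+\zeta$. Case 3 holds for all $\zeta$ with $|\arg\zeta|<\vartheta$. Apply Lemma B.3 with $t=a/T$, noting that $\pi/(2\vartheta)=1+\kappa/2$. For $\beta\in[1/2,1]$ we get exponent $R_2=c'R_1T^{-1-\kappa/2}$.

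*Step 3: increase $\alpha$.* For these $\beta$, case 3 holds on the disc $|\alpha|<\eta/2$. By the three-circles theorem, the exponent on $|\alpha|\le\eta/4$ is at least

$$R_2\,\frac{\log2}{\log(T/a)}\ge c'R_1T^{-1-\kappa}.$$

*Step 4: remove $\beta$.* By case 2, the function $\alpha\mapsto g(\sigma,\alpha,1-\alpha)$ is holomorphic on the $\eta$-neighborhood of $[0,1]$. Step 3 bounds it on $[0,\eta/4]$. The two-constants theorem gives exponent $c'R_1T^{-1-\kappa}$ at $\alpha=1$.

*Step 5: remove $\sigma$.* By case 2, the function $g(\cdot,1,0)$ is holomorphic on $\mathcal S$. Apply Lemma B.3 to $\zeta=\sigma+a$ with $t=2S$, and evaluate at $\zeta=a$. At $(0,1,0)$ we get exponent

$$c'\gamma^{\pi Q}\,r/T^{1+\kappa}.$$

Now apply Lemma B.2. Since $T\le\sqrt r$ and $r$ is large, $e^{CT-r}\le e^{-r/2}$. If $k_0>0$, then $T=r/T^{1+\kappa}$. Both error terms are therefore absorbed, and

$$|\langle\mathbf e,F(x)-G(x)\rangle|\le C\exp\big(-c'\gamma^{\pi Q}r/T^{1+\kappa}\big).$$

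Finally, $r\ge c'E$ and $r/T^{1+\kappa}=\max\{r/(1+\log n)^{1+\kappa},\,r^{1/(2+\kappa)}\}$. Taking the supremum over $\mathbf e$ proves the theorem with $p=\pi Q$. ∎

## Appendix C. Lower Bounds

### C.1 Proof of Theorem 3.2

**Heads.** Take $y_i^0=x_i\in\{0,1\}$. Consider heads with $A=0$, $\phi(0)=R+\lambda$ and $\phi(1)=R$, where $R\ge1$ and $\lambda\ge\gamma$. Let $H_{\lambda,R}(x)$ be the output of such a head minus the last token.

If $\sum_h|c_h|\le1$, then $\frac12\sum_hc_hH_{\lambda_h,R_h}$ belongs to $\mathcal T(1,2,1,1,\gamma)$. To see this, use $V_h=c_h$ and $f_1(y,y')=\frac12(y'-y\sum_hc_h)$.

Each $H_{\lambda,R}$ vanishes on prompts of length $1$. For $|x|=k\ge2$,

$$\lim_{R\to\infty}H_{\lambda,R}(x)=\frac{x_{k-1}-x_k}{1+k^\lambda}.$$

**Duality.** On the span of the $H_{\lambda,R}$, define the norm $\|f\|_1=\inf\sum_h|c_h|$ over finite representations of $f$. Fix a prompt $x^*$ of length $n$ ending in $10$. Let $\delta$ be the supremum of $f(x^*)$ subject to $\|f\|_1<1$ and $\max_{|x|\le N}|f(x)|\le\varepsilon$. It suffices to bound $\delta$ from below.

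By the Hahn–Banach theorem, there are real numbers $\alpha_x$ with

$$\varepsilon\sum_{|x|\le N}|\alpha_x|\le\delta,\qquad\Big|f(x^*)-\sum_{|x|\le N}\alpha_xf(x)\Big|\le\delta\|f\|_1\quad\text{for all }f.$$

For $\varepsilon>0$, embed $f$ as $(f,(f(x)/\varepsilon)_{|x|\le N})$ in a product with the maximum norm, and extend evaluation at $x^*$ from the image. For $\varepsilon=0$, extend it from the subspace of functions vanishing on short prompts. The difference between evaluation and its extension vanishes on that subspace, so it is a combination of evaluations at short prompts.

Take $f=H_{\lambda,R}$, let $R\to\infty$, and group prompts by length. We obtain $\alpha_2,\dots,\alpha_N$ with $\varepsilon\sum_k|\alpha_k|\le\delta$ such that

$$\tilde g(\lambda):=\frac1{1+n^\lambda}-\sum_{k=2}^N\frac{\alpha_k}{1+k^\lambda}\quad\text{satisfies}\quad|\tilde g(\lambda)|\le\delta\ \text{ for all }\lambda\ge\gamma.$$

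**From sigmoids to exponentials.** Put $g(\lambda)=n^{-\lambda}-\sum_k\alpha_kk^{-\lambda}$. Then $\tilde g(\lambda)=\sum_{j\ge1}(-1)^{j-1}g(j\lambda)$. Let $D=\max_{\lambda\ge\gamma}\lambda^2|g(\lambda)|>0$ be attained at $\lambda_*$. We have

$$\lambda_*^2\,\delta\ge\lambda_*^2|\tilde g(\lambda_*)|\ge D-D\sum_{j\ge2}j^{-2}\ge D/3.$$

To bound $\lambda_*$, fix $\lambda_0\in[\gamma,\gamma+1)$ and write

$$\sum_{j\ge0}g(\lambda_0+j)t^j=\frac{P(t)}{\prod_{k\in\{2,\dots,N,n\}}(1-t/k)},\qquad\deg P<N.$$

Since $|g|\le D/\gamma^2$ on $[\gamma,\infty)$, the coefficients of $P$ have absolute sum at most $N(3/2)^ND/\gamma^2$. On $|t|=3/2$ the denominator has modulus at least $4^{-N}$. Cauchy's estimate gives

$$|g(\lambda_0+j)|\le N\,9^N(2/3)^jD/\gamma^2.$$

So $\lambda^2|g(\lambda)|<D$ for $\lambda>CN/\gamma$, and hence $\lambda_*\le CN/\gamma$. It follows that

$$\|g\|_{L^2(\gamma,\infty)}\le D\gamma^{-3/2}\le C(N/\gamma)^4\delta.$$

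**A Blaschke product.** Let $\Theta(\zeta)=\prod_j\frac{\zeta-\zeta_j}{\zeta+\zeta_j}$, with zeros chosen as follows.

- If $E=N$, take the zeros $\log2,\dots,\log N$.
- Otherwise take $1,2,4,\dots$ up to $\log N$, each with multiplicity $\lceil E\rceil$. Each $\log k$ with $2\le k\le N$ is within a factor $2$ of a zero, so $|\Theta(\log k)|\le3^{-E}$.

In both cases $|\Theta(\log k)|\le\varepsilon$ for $2\le k\le N$, and $\sum_j\zeta_j\le4E\log N$.

Put $T=\log n$. All zeros are at most $T/2$, and $\frac{1-u}{1+u}\ge e^{-3u}$ on $[0,1/2]$. Thus $\Theta(T)\ge e^{-12E\log N/T}$.

By the Paley–Wiener theorem, there is $\psi\in L^2(\gamma,\infty)$, of norm $(2T)^{-1/2}\le1$, with

$$\int_\gamma^\infty\psi(\lambda)e^{-\lambda\zeta}\,d\lambda=\frac{e^{-\gamma\zeta}\,\Theta(\zeta)}{\zeta+T}\qquad(\operatorname{Re}\zeta>0).$$

Integrating $\psi$ against $g$ gives

$$\frac{n^{-\gamma}\Theta(T)}{2T}\le\|g\|_{L^2(\gamma,\infty)}+\varepsilon\sum_k|\alpha_k|\le C(N/\gamma)^4\delta.\qquad∎$$

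### C.2 Proof of Corollary 3.3

The upper bound is Theorem 3.1 with $\varepsilon=0$.

For the lower bound, pad the model of Theorem 3.2 with identity layers so that it lies in $\mathcal T$. Take $N=\max\{3,N^*(\delta)\}$, $\varepsilon=0$ and $n=\lceil\exp(2\sqrt{N\log N/\gamma})\rceil$. Then

$$\log(1/\delta)\le C\sqrt{\gamma N\log N}+C\log(N/\gamma).$$

For small $\delta$, the upper bound gives $N\le\log^3(1/\delta)$. So $\log N\le3\log\log(1/\delta)$, the last term is negligible, and the lower bound follows. ∎

### C.3 Proof of Theorem 3.4

**Construction.** Let $\Sigma=\{(0,0),(1,0),(0,1)\}$ and $q=\lceil13\log N\rceil$. Let $z_1,\dots,z_{q^2}$ be the points $(i,j)/(4q)$ with $1\le i,j\le q$. They lie in the convex hull of $\Sigma$.

Fix $1<s'<s$. Take a Gevrey-$s'$ function $\chi:\mathbb R^2\to[0,1]$ that is supported in the unit disc and equals $1$ on the disc of radius $1/2$. Put

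$$t=\exp\big(-(s-s')(16q)^{1/(s-s')}\big).$$

The inequality $u^k\le k!\,e^u$ gives $t(16q)^k\le(k!)^{s-s'}$ for all $k$.

Both layers use one uniform attention head, and vectors are padded with zeros as needed. The first head computes the running mean $\bar x_i$ of the tokens. The first token-wise map returns

$$\big(t\,\chi(16q(\bar x_i-z_j))\big)_{j\le q^2}.$$

Its coordinates have disjoint supports, so its Gevrey-$s$ bounds do not depend on $q$.

The second head averages these vectors, and the final map multiplies the $q^2$ coordinates of the average. By the AM–GM inequality, this product is bounded by $1$ on the complex ball of radius $2$. Cauchy's estimates give Gevrey bounds for it that do not depend on $q$.

**Short prompts.** If $F(x)\ne0$, the running mean visits the supports of all $q^2$ coordinates. These supports are at least $1/(8q)$ apart. The path of the running mean therefore has length at least $(q^2-1)/(8q)>\sqrt2\log N$. Since $\|\bar x_i-\bar x_{i-1}\|\le\sqrt2/i$, its length is at most $\sqrt2\log|x|$. Hence $|x|>N$.

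**A long prompt.** Build $x$ in $q^2$ stages, where stage $j$ ends at length $(200q)^j$. Choose the tokens of stage $j$ to have mean within $\sqrt2/(200q)$ of $z_j$. Earlier tokens shift the running mean by at most $\sqrt2/(200q)$. At the end of stage $j$, the running mean is thus within $1/(32q)$ of $z_j$, where the $j$-th coordinate equals $t$. Therefore

$$F(x)\ge\big(t\,(200q)^{-q^2}\big)^{q^2}\ge\exp\big(-C(\log N)^C\big).\qquad∎$$

## Appendix D. Bounds under Token Shift and Autoregressive Generation

**Proof of Corollary 3.5.** Let $N_1=\lfloor c_1E\rfloor$ for a small constant $c_1$. We may assume that $N_1$ is large. We show that $F$ and $G$ $(N_1,Ce^{-cN_1})$-agree. Theorem 3.1 then bounds the error on every prompt, which proves the corollary. Fix $k\le N_1$.

In the finite case, the error on any prompt of length $k$ is at most $p_0^{-k/2}\sqrt\varepsilon$. This is at most $e^{-N_1}$ if $c_1$ is small.

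In the continuous case, put $f=\langle\mathbf e,F-G\rangle$. Each head is the ratio of the components of $(\sum_j\pi_jK(y_j))(Ay_i)$, for a probability vector $\pi$ that does not depend on the tokens. As in Sec. A.1, $f$ is therefore holomorphic and bounded by $C$ when each token is within some distance $\rho>0$ of the real unit ball. Both constants are independent of $k$.

Shrink $I$ about its center so that it lies in a ball of radius $\rho/100$, and decrease $p_0$ accordingly. Let $P$ be the Taylor polynomial of $f$ of total degree $D=d_0N_1$ at the center $x^0$ of $I^k$. Cauchy's estimates along complex lines give $|f-P|\le C\,100^{-D}$ on $I^k$.

Expand $P$ in products of Legendre polynomials that are orthonormal for the uniform law on $I^k$. There are at most $4^D$ such products of degree at most $D$, and each is bounded by $3^{D/2}$. Hence $\|P\|_\infty\le4^D\|P\|_2$ on $I^k$, and for small $c_1$,

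$$\sup_{I^k}|f|\le4^Dp_0^{-k/2}\sqrt\varepsilon+C\,25^{-D}\le Ce^{-N_1}.$$

Now let $x\in\Sigma^k$. The function $\zeta\mapsto f(x^0+\zeta(x-x^0))$ is holomorphic and bounded by $C$ on the $\rho/2$-neighborhood of $[0,1]$. Its argument lies in $I^k$ for $\zeta\in[0,c]$, where $c$ is independent of $k$ and $x$. The two-constants theorem gives $|f(x)|\le Ce^{-cN_1}$. ∎

**Proof of Corollary 3.6.** Under either hypothesis, we have proved a uniform bound $\|F-G\|\le\delta$ with $\delta=C\exp(-c\gamma^pE^{1/(2+\kappa)})$. After a common prefix, the two next-token probabilities have ratio at least $e^{-2B\delta}$. The next tokens can thus be coupled to differ with probability at most $2B\delta$. A union bound over the $H$ steps finishes the proof. ∎

## Appendix E. Related Works

### E.1 Length Generalization

- **Limit Transformers.** Huang et al. (2025) prove identification in the limit, without a rate. The closest work to ours is Izzo et al. (2025), from which we take the attention model, the margin and the agreement formulation. Their two-layer theorem allows Lipschitz activations and loses only a constant factor in the error. Ours needs analyticity and a more precise fit. In return it reaches any depth, polylogarithmic length and polynomial dependence on $1/\gamma$. Theorems 3.2 and 3.4 show that neither requirement can be dropped.
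- **Exact identification.** Chen, Ma and Li (2025) give computable length bounds for restricted C-RASP programs. Yang et al. (2026) show that no such bound exists in general. Henry et al. (2026) obtain bounds at fixed precision, which depend on the dimensions or the alphabet. Our theorem concerns approximate outputs with bounded content scores, so it does not conflict with the uncomputability result.
- **Other length-uniform results.** The preprint *Testing rates for rotary transformers* treats bounded-score rotary decoders of any fixed depth, and finds sharp orders or polynomial exponents in several cases. Furuya et al. (2026) prove universality and in-distribution bounds uniformly in length. Our memory state is a version of the prefix measures used there and in earlier mean-field work.

### E.2 Transfer under Disjoint Supports

Wang et al. (2025) suggested the Gevrey scale as the measure of OOD robustness for Transformers. Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials and apply them to linear attention. Adcock et al. (2026) study extrapolation under large shifts in function and operator learning. In those settings the training and test inputs belong to a common space. Under a length shift, an analytic family joining them must first be constructed, which is the purpose of Lemmas A.2 and B.1.

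### E.3 Sources of the Tools

The approximation of a near-identity analytic map by a flow goes back to Neishtadt (1984), and we use the explicit form of Gelfreich and Vieiro (2024). Expansion (2) is the Chen–Fliess series (Fliess, 1981). The loss of accuracy under analytic continuation is classical; see Trefethen (2020). Testing exponential sums against a Blaschke product is a standard argument from Müntz–Szász approximation.
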